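\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dm}{d_{\max}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{On the Optimal Rate of Gossip Algorithms\\ for Pairwise Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranking and metric learning lead to empirical risks that are averages over pairs of observations. When the observations sit on different nodes of a network, a subgradient of such a risk can only be computed after data have been moved. For non-smooth convex losses, the best known gossip guarantee, due to Colin, Bellet, Cl\'emen\c{c}on and Salmon, is of order $\sqrt{\chi\log(nT)/T}$ after $T$ iterations on $n$ nodes, where the relaxation time $\chi$ is at least of order $n$. In the same time model, and still with one auxiliary observation per node, we obtain the rate $1/\sqrt{T}+\chi\log^3(n)/T$. Its leading term is the centralized one, with no network factor and no logarithm. Two variants sharpen the second term. We prove lower bounds for black-box procedures that match them up to constants on cycles and tori and, for weighted objectives and long messages, up to $\log^3 n$ on every connected graph. The main tool is an accelerated method with momentum at all dyadic time scales. It reaches accuracy $\varepsilon$ after broadcasting only $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ observations, in any dimension.
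\end{abstract}

\section{Introduction}

In a network of sensors or personal devices, each agent holds a small part of the data, has little memory, and talks only to its neighbors. Gossip algorithms are designed for this situation: at each step, two random neighbors exchange a short message \citep{boyd}. Their theory is mostly concerned with separable objectives, in which each term depends on the data of one agent. The criteria used in ranking, AUC maximization or metric learning are instead $U$-statistics of degree two, and each of their terms depends on two agents.

The usual remedy is to give every node a second, auxiliary observation, which it swaps with its neighbors. This was proposed for estimation by \citet{pelckmans} and \citet{colin15}, and combined with dual averaging by \citet{colin16}. The convergence of the latter method was established by \citet{colin26}. By their main theorem, about $\chi/\varepsilon^2$ iterations suffice for accuracy $\varepsilon$, where $\chi$ is the number of edges divided by the spectral gap. In their lower bound, however, the network multiplies only $1/\varepsilon$. It is not obvious which dependence is right. Stochastic optimization needs $1/\varepsilon^2$ samples, and here a fresh sample costs a communication.

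We show that the network need only multiply $1/\varepsilon$. There are three contributions. (i) We give an optimization scheme that uses $O(1/\varepsilon)$ steps, $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ broadcast observations and $O(1/\varepsilon^2)$ subgradients per node. (ii) We implement it by gossip and obtain a rate whose leading term does not depend on the network. (iii) We prove lower bounds in the same time model and under the same regularity assumptions. On a cycle, for instance, the number of iterations drops from about $n^3/\varepsilon^2$ to $O(1/\varepsilon^2+n^2/\varepsilon)$, which is optimal.

Section~\ref{sec:back} sets up the framework and reviews earlier results. Section~\ref{sec:est} describes the estimation routine on which the method is built. Section~\ref{sec:opt} presents the algorithm, its rate and the lower bounds, and Section~\ref{sec:concl} lists open questions. Complete proofs are in the Appendix.

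\section{Background and Preliminaries}\label{sec:back}

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes a universal constant whose value may change from line to line.

\subsection{Decentralized Setup - Framework and Assumptions}

\paragraph{Objective.} Let $\cG=([n],\cE)$ be a connected graph with $n\ge2$. Node $i$ holds an observation $x_i$ and a weight $w_i\ge0$, with $\sum_iw_i=1$. Let $\Theta$ be a non-empty closed convex subset of $\{\theta\in\R^d:\|\theta\|\le D\}$, with Euclidean projection $\Pi$. The nodes seek a minimizer $\ts\in\Theta$ of
\begin{equation}\label{eq:F}
F(\theta)=\sum_{i,j=1}^n w_iw_j\,f_{ij}(\theta),\qquad f_{ij}=f(\cdot\,;x_i,x_j).
\end{equation}
Each $f_{ij}$ is convex and $L$-Lipschitz on $\Theta$. It is accessed through a deterministic oracle that returns a subgradient of norm at most $L$. Uniform weights $w_i=1/n$ give the problem of \citet{colin26}.

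\paragraph{Time model.} We use the synchronous model of that paper. At each \emph{tick} of a global clock, one edge is drawn uniformly from $\cE$, independently of the past, and its endpoints exchange a message. Then every node $i$ may make one oracle call on a pair formed by $x_i$ and an observation that it currently stores. Vector operations and projections are not counted. Replacing $f_{ij}$ by $(f_{ij}+f_{ji})/2$ does not change $F$. We therefore assume $f_{ij}=f_{ji}$ and charge two oracle calls per subgradient.

\paragraph{Graph parameters.} Let $m=|\cE|$, let $\Delta$ be the diameter and $\dm$ the maximum degree. Set $\chi=m/\lambda_{n-1}$, where $\lambda_{n-1}$ is the second smallest eigenvalue of the graph Laplacian. A walk is \emph{causal} if its successive edges are drawn at strictly increasing ticks. The \emph{broadcast time} $\tau$ is the smallest integer such that, for all nodes $a$ and $b$, a causal walk from $a$ to $b$ appears within $\tau$ ticks with probability at least $1/2$.

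\subsection{Pairwise Objectives: State of the Art}

Theorem~2 of \citet{colin26} bounds the error of gossip dual averaging in terms of the step size and of the mixing time of the auxiliary observations. At precision $1/T$, this mixing time is $O(\chi\log(nT))$. With the best step size, their theorem gives
\begin{equation}\label{eq:old}
\E\big[F(\bar\theta_i(T))-F(\ts)\big]\le CLD\sqrt{\chi\log(nT)/T}.
\end{equation}
No step size brings their bound below the order $LD\sqrt{\chi/T}$. To our knowledge, \eqref{eq:old} is the best published guarantee for this problem. Their Theorem~3 is a lower bound of order $LD(1/\sqrt T+\tilde\Delta/T)$, for an averaged distance $\tilde\Delta$. It counts one time unit per hop and only requires $F$ to be Lipschitz, so it concerns a different model from \eqref{eq:old}.

Two related lines of work leave this gap open. In the guarantees for optimization with Markovian data \citep{duchi,dorfman,beznosikov}, the mixing time multiplies the leading term. For separable objectives, $O(1/\varepsilon)$ communication rounds and $O(1/\varepsilon^2)$ subgradients suffice \citep{scaman,lan}. These methods require each node to sample subgradients of its own objective without communicating, which it cannot do for $\sum_jw_jf_{ij}$.

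The closest result on moving few observations concerns estimation. \citet{gopalan} showed that two parties can estimate a bounded pairwise mean to accuracy $\varepsilon$ by exchanging $O(1/\varepsilon)$ samples. Their debiased estimator is our starting point.

\section{Decentralized Estimation from a Few Landmarks}\label{sec:est}

For a symmetric array $h=(h_{ij})$ of vectors of $\R^d$, put
\[
U(h)=\sum_{i,j}w_iw_jh_{ij},\qquad \|h\|_w^2=\sum_{i,j}w_iw_j\|h_{ij}\|^2 .
\]

\begin{definition}
A random vector $\widehat U$ is a \emph{$k$-estimate} of $h$ if $\E\widehat U=U(h)$ and $\E\|\widehat U-U(h)\|^2\le4\|h\|_w^2/k^2$.
\end{definition}

Plain sampling needs about $k^2$ observations to produce a $k$-estimate, but $k$ are enough. Draw $J_1,\dots,J_k$ independently with law $w$, and broadcast the \emph{landmarks} $x_{J_1},\dots,x_{J_k}$ one after the other. Node $i$ accumulates $S_i=\sum_{r}h_{iJ_r}$ and $n_i=\#\{r:J_r=i\}$, discarding each landmark after use. It then forms
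\begin{equation}\label{eq:v}
v_i=\frac{2w_i}{k}S_i-\frac{n_i}{k(k-1)}(S_i-h_{ii}).
\end{equation}
The entry $h_{ii}$ is needed only if $n_i>0$, and in that case it has already been computed. The next lemma is a one-sample, vector-valued form of the debiasing bound of \citet{gopalan}.

\begin{lemma}[Landmark estimator]\label{lem:est}
For $k\ge3$, the sum $V=\sum_iv_i$ satisfies $\E V=U(h)$ and $\E\|V-U(h)\|^2\le3\|h\|_w^2/k^2$. Moreover, $\E\sum_i\|v_i\|^2\le9\|h\|_w^2$.
\end{lemma}

This lemma does not settle the optimization problem. Formula~\eqref{eq:v} has negative coefficients, so applying it to the losses destroys convexity. One can instead apply it to the gradient at each of $N\approx1/\varepsilon$ steps. The usual stochastic error $1/(k\sqrt N)$ then calls for $\varepsilon^{-3/2}$ landmarks in total.

\section{Decentralized Optimization at the Centralized Rate}\label{sec:opt}

\subsection{Dyadic Momentum Algorithm}

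\paragraph{Local smoothing.} Fix $\mu>0$. Given $\theta\in\Theta$ and $M\ge1$, a node storing $x_i$ and $x_j$ sets $p_0=\theta$ and $\bar u_0=0$. For $r=1,\dots,M$, it asks for the subgradient $u_r$ of $f_{ij}$ at $p_{r-1}$ and computes
\begin{equation}\label{eq:inner}
\bar u_r=\frac{r-1}{r+1}\,\bar u_{r-1}+\frac{2}{r+1}\,u_r,\qquad p_r=\Pi(\theta-\mu\bar u_r).
\end{equation}
It returns $G_{ij}(\theta,M)=(\theta-p_M)/\mu$. This is a deterministic approximation of the gradient of the Moreau envelope of $f_{ij}$, and it is symmetric in $(i,j)$.

\paragraph{Time scales.} The method runs in stages $K=1,2,\dots$, and stage $K$ has $N=2^K$ steps. For $0\le t\le N$, let $\nu(t)$ be the largest $\ell\le K$ such that $2^\ell$ divides $t$. For $t\ge1$, put $t^-=t-2^{\nu(t)}$. Scale $\ell\in\{0,\dots,K\}$ has weight $\rho_\ell=\max\{(\ell+1)^{-2},1/K\}$. The other parameters are
\begin{equation}\label{eq:par}
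\eta=\frac{D}{24L},\quad W=\frac N{12},\quad \mu=\frac{6D}{LN},\quad k_t=\frac{5\cdot2^{\nu(t)}}{\rho_{\nu(t)}},\quad M_t=\big\lceil N2^{-\nu(t)/2}\big\rceil .
\end{equation}
Algorithm~\ref{alg} describes one stage. The first stage starts from $\Pi(0)$, and each later stage from the output of the previous one. At tick $T$, the estimate $\bar\theta_i(T)$ of node $i$ is the output of the last stage it has completed, or $\Pi(0)$ if there is none.

\begin{algorithm}[t]
\caption{Dyadic momentum, stage $K$. Every node performs the same updates. The array $(G_{ij}(\theta_t,M_t))_{i,j}$ is denoted by $G^t$.}\label{alg}
\begin{algorithmic}[1]
\Require A common point $\theta_0\in\Theta$
\State $z_0\gets\theta_0$;\quad $g_0\gets$ a $k_0$-estimate of $G^0$;\quad $g_{-1}\gets g_0$
\For{$t=1,\dots,N$}
\State $c_t\gets\sum_{\ell\le\nu(t)}\rho_\ell$
\State $z_t\gets\Pi\Big(c_t^{-1}\big[\sum_{\ell\le\nu(t)}\rho_\ell\,z_{t-2^\ell}-\eta(2g_{t-1}-g_{t-2})\big]\Big)$
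\State $\theta_t\gets(1+Wc_t)^{-1}\big[z_t+W\sum_{\ell\le\nu(t)}\rho_\ell\,\theta_{t-2^\ell}\big]$
\State \textbf{if} $t<N$ \textbf{then} $g_t\gets g_{t^-}+\big(\text{a $k_t$-estimate of }G^t-G^{t^-}\big)$
\EndFor
\State \Return $\bar\theta=\frac1N\sum_{t=1}^N\theta_t$
\end{algorithmic}
\end{algorithm}

The arrays $G^t$ are never stored. When a landmark arrives, a node computes the two entries it needs from $\theta_t$ and $\theta_{t^-}$. This takes at most $4M_t$ oracle calls, because $M_{t^-}\le M_t$. Besides a few working vectors, a node keeps only $(\theta_s,z_s,g_s)$ at the latest multiple $s$ of each $2^\ell$.

\begin{proposition}[One stage]\label{prop:stage}
Suppose that each estimate in Algorithm~\ref{alg} is a $k_t$-estimate conditionally on the past. Then
\[
\E F(\bar\theta)-F(\ts)\le\frac14\big(F(\theta_0)-F(\ts)\big)+\frac{340\,LD}{N}.
\]
Furthermore, $\sum_{t<N}k_t\le8NK^2$ and $\sum_{t<N}k_tM_t\le CN^2$.
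\end{proposition}

\begin{proof}[Sketch of proof]
An estimation error made at scale $\ell$ persists for $2^\ell$ steps, which multiplies its cost by $4^\ell$. The variance $1/k_t^2$ cancels this factor. What remains is the quadratic variation of $(G^t)$ and of $(z_t)$ along the multiples of each $2^\ell$. The pulls towards $\theta_{t-2^\ell}$ and $z_{t-2^\ell}$ produce these same variations with a negative sign. The full proof is in Appendix~\ref{app:stage}.
\end{proof}

Several ingredients come from earlier work. Accelerating on Moreau envelopes to save communication was suggested by \citet{arjevani}. Recursion~\eqref{eq:inner} is a dual conditional gradient method \citep{bach}, used here as an inexact oracle in the spirit of \citet{devolder}. Acceleration by averaging and optimism is analyzed by \citet{cutkosky}, and the reflected step is that of \citet{malitsky}. Nested gradient differences appear in \citet{zhou} and \citet{asi}. A pull towards a single snapshot is the momentum of \citet{allenzhu}. What we add is the pull at all dyadic scales, on both sequences, together with the analysis showing that $2^\ell/\rho_\ell$ landmarks, up to a constant, then suffice for a step at scale $\ell$.

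\subsection{Gossip Implementations - Convergence Analysis}\label{sec:impl}

It remains to select the landmarks and to sum the vectors $v_i$. Landmarks are selected by an \emph{election}, using the minimum of exponential variables as in \citet{mosk}. Node $i$ draws an exponential priority of rate $w_i$ (infinite if $w_i=0$), and the item with the smallest priority wins. The winner has law $w$. Equal rates give a \emph{uniform election}. We consider three implementations.

\paragraph{(a) Plain gossip.} An election lasts $H=\lceil8\chi\log(3nN)\rceil$ ticks, during which both endpoints of the drawn edge keep the item with the smaller priority. To obtain an estimate, the nodes elect $k_t$ landmarks and compute for $4M_t$ ticks after each. They then run pairwise averaging for $H$ ticks from the values $nv_i$, and adopt one node's result by a uniform election. Each stage opens with a uniform election of $\theta_0$ among the current outputs.

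\paragraph{(b) Spanning tree.} A breadth-first tree is fixed in advance. Minima and sums are combined on the way up to the root and sent back down. Successive elections are pipelined, and each message waits until its edge is drawn. Appendix~\ref{app:tree} gives the schedule.

\paragraph{(c) Long messages.} Proceed as in (a), with $H=\tau\lceil\log_2(10n^2N^4)\rceil$. The averaging and the election that follows it are replaced by $H$ ticks during which nodes forward all the $v_i$ they know. Each node then sums them.

\begin{theorem}[Rate of dyadic momentum]\label{thm:main}
For every connected graph, every objective \eqref{eq:F}, every node $i$ and every $T\ge1$,
\[
\E\big[F(\bar\theta_i(T))-F(\ts)\big]\le CLD\left(\frac1{\sqrt T}+\frac{\Gamma}{T}\right),
\qquad
\Gamma=\begin{cases}
\chi\log^3n&\text{for (a)},\\
m\log(2\dm)\,(\Delta+\log^2n)&\text{for (b)},\\
\tau\log^3n&\text{for (c)}.
\end{cases}
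\]
Each node stores one auxiliary observation in (a) and (c), and $O(1)$ of them in (b). A message carries at most one observation. In (a) and (b), it also carries $O(1)$ vectors and scalars, and a node stores $O(\log(2T))$ vectors. In (c), messages and memories hold up to $n$ further vectors.
\end{theorem}

Implementation (a) improves on the order of \eqref{eq:old} once $T\ge\chi\log^6n$, and it divides the leading term by $\sqrt{\chi\log(nT)}$. The horizon $T$ need not be known, and the graph may be bipartite.

\begin{remark}
Theorem~\ref{thm:main} concerns a new algorithm and makes no claim about gossip dual averaging itself. Compared with that method, it copies observations rather than swapping them, and it stores logarithmically more vectors. It uses $L$, $D$ and the graph parameters of the chosen implementation, much as the step size behind \eqref{eq:old} uses $L$, $D$ and $\chi$.
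\end{remark}

\subsection{Lower Bound Results in the Gossip Model}

Let $\Theta$ be the closed ball of radius $D$. We use a support version of the black-box procedures of \citet{scaman}. Each node has a set of known coordinates, initially empty. At each tick, the endpoints of the drawn edge merge their sets. Each node $i$ may then query one function $f_{ij}$ or $f_{ji}$, for any $j$, at a point supported on its set. It adds the support of the answer to its set. Its output must also be supported on its set.

A procedure obeying these rules, randomized or not, is called \emph{black-box}. Its memory and message size are unrestricted. Gossip dual averaging and our three implementations are black-box procedures.

\begin{theorem}[Lower bounds]\label{thm:low}
Let $\cG$ be connected, $T\ge1$ and $d\ge8T$. In each case below, there are convex $L$-Lipschitz functions $f_{ij}=f_{ji}$ and an oracle such that every black-box procedure has, at every node, an expected error after $T$ ticks of at least:
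\begin{enumerate}
\item[(i)] $LD/\sqrt{T+1}$, for any weights;
\item[(ii)] $LD\,m\,r/(256\,\dm T)$, if two sets of nodes $A$ and $B$, each of weight at least $1/4$, are at distance $r\ge1$ and $T\ge m(r+\log_2(2n))/\dm$;
\item[(iii)] $LD\,\tau/(48\,T)$, for suitable weights, if $T\ge\tau$.
\end{enumerate}
\end{theorem}

The \emph{minimax error} is the smallest worst-case expected error of a black-box procedure, the worst case being taken over dimensions, losses and oracles.

\begin{cor}[Minimax rates]\label{cor}
\leavevmode
\begin{enumerate}
\item[(1)] With uniform weights, on cycles and on tori of fixed dimension with equal sides, the minimax error is of order $LD(1/\sqrt T+n\Delta/T)$ for $T\gtrsim n\Delta$. It is attained by (b).
\item[(2)] With worst-case weights, the same holds on all graphs of bounded degree with $\Delta\ge\log^2n$. On the other graphs of bounded degree, it holds up to a factor $\log n$ in the second term.
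\item[(3)] With worst-case weights, on every connected graph and for $T\ge\tau$, the minimax error is of order $LD(1/\sqrt T+\tau/T)$, up to a factor $\log^3n$ in the second term. The upper bound is attained by (c).
\end{enumerate}
\end{cor}

Table~\ref{tab} compares the bounds on three standard networks.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Graph&\citet{colin26}&Theorem~\ref{thm:main}, (a) or (b)&Theorem~\ref{thm:low}\\
\midrule
Complete&$\sqrt{n\log(nT)/T}$&$1/\sqrt T+n\log^3(n)/T$&$1/\sqrt T+n/T$\\
2D torus&$\sqrt{n^2\log(nT)/T}$&$1/\sqrt T+n^{3/2}/T$&$1/\sqrt T+n^{3/2}/T$\\
Cycle&$\sqrt{n^3\log(nT)/T}$&$1/\sqrt T+n^2/T$&$1/\sqrt T+n^2/T$\\
\bottomrule
\end{tabular}
\caption{Order of the error divided by $LD$, for uniform weights and $T$ as in Theorem~\ref{thm:low}(ii).}\label{tab}
\end{table}

\section{Concluding Remarks and Open Questions}\label{sec:concl}

A pairwise convex objective can be minimized by gossip at the centralized rate, with the network entering only through a term of order $1/T$. Three questions remain. First, we do not know whether the logarithms in $\Gamma$ are needed, or whether the broadcast time can be reached with short messages on every graph. Second, parts (2) and (3) of Corollary~\ref{cor} use non-uniform weights, and the right parameter for uniform weights on an arbitrary graph may be smaller. Third, the lower bounds assume that each query involves the node's own observation. Nodes that evaluate pairs of foreign observations might do better on some networks.

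\appendix

\section{Pairwise estimation}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Summing \eqref{eq:v} over $i$ gives
\begin{equation}\label{eq:V}
V=\frac2k\sum_{r}\sum_iw_ih_{iJ_r}-\frac1{k(k-1)}\sum_{r\ne s}h_{J_rJ_s}.
\end{equation}
Write the Hoeffding decomposition $h_{ij}=U(h)+a_i+a_j+b_{ij}$, where $a_i=\sum_jw_jh_{ij}-U(h)$. The rows and columns of $b$ have $w$-mean zero. Hence $b$ is orthogonal to $h-b$, and $\|b\|_w\le\|h\|_w$. The terms $a_{J_r}$ cancel in \eqref{eq:V}, so that
\[
V=U(h)-\frac2{k(k-1)}\sum_{r<s}b_{J_rJ_s}.
\]
The summands are centered. Two different summands are orthogonal, as one sees by integrating over an index $J_r$ that occurs in only one of them. The variance is therefore $2\|b\|_w^2/(k(k-1))\le3\|h\|_w^2/k^2$.

For the last claim, the triangle inequality gives
\[
\Big(\sum_i\|v_i\|^2\Big)^{1/2}\le\sum_i\|v_i\|\le\frac2k\sum_r\sum_iw_i\|h_{iJ_r}\|+\frac1{k(k-1)}\sum_{r\ne s}\|h_{J_rJ_s}\| .
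\]
By the inequalities of Minkowski and Jensen, the right-hand side has $L^2$ norm at most $3\|h\|_w$.
\end{proof}

\section{Dyadic momentum}\label{app:stage}

\subsection{Preliminary results}

For $\theta\in\Theta$, define the Moreau envelope
\[
\phi_{ij}(\theta)=\min_{p\in\Theta}\Big\{f_{ij}(p)+\frac{\|p-\theta\|^2}{2\mu}\Big\},
\]
and write the minimizer as $\theta-\mu G^\star_{ij}(\theta)$. Let $\Phi=\sum_{i,j}w_iw_j\phi_{ij}$. The Lipschitz property gives
\begin{equation}\label{eq:env}
F-\mu L^2/2\le\Phi\le F\quad\text{on }\Theta .
\end{equation}

\begin{lemma}[Inexact envelope gradient]\label{lem:inner}
Let $\theta,\theta'\in\Theta$ and $G=G_{ij}(\theta,M)$. Then $\|G\|\le L$ and
\[
\phi_{ij}(\theta')\ge\phi_{ij}(\theta)+\ip{G}{\theta'-\theta}+\frac\mu2\|G-G^\star_{ij}(\theta')\|^2-\frac{8\mu L^2}{M}.
\]
\end{lemma}

\begin{proof}
We drop the indices $i,j$. Since $\Pi$ is non-expansive and fixes $\theta$, we have $\|p_r-\theta\|\le\mu L$ for all $r$. This proves the first claim.

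Put $\alpha_r=2/(r+1)$ and $q(p)=\|p-\theta\|^2/(2\mu)$. Define $\psi_0=0$ and
\[
\psi_r(p)=(1-\alpha_r)\psi_{r-1}(p)+\alpha_r\big(f(p_{r-1})+\ip{u_r}{p-p_{r-1}}\big).
\]
The function $\psi_r$ is affine with gradient $\bar u_r$, so $p_r$ minimizes $\psi_r+q$ on $\Theta$. Call the minimum $V_r$. Since $\alpha_1=1$, we have $\psi_r\le f$ on $\Theta$ for $r\ge1$.

Let $s=\|p_r-p_{r-1}\|$. By strong convexity, $(\psi_{r-1}+q)(p_r)\ge V_{r-1}+s^2/(2\mu)$. Expanding $q$ around $p_{r-1}$, and using $\|u_r+(p_{r-1}-\theta)/\mu\|\le2L$, we also have
\[
f(p_{r-1})+\ip{u_r}{p_r-p_{r-1}}+q(p_r)\ge\phi(\theta)-2Ls+\frac{s^2}{2\mu}.
\]
Combine the two inequalities with weights $1-\alpha_r$ and $\alpha_r$, and minimize over $s$. This gives
\[
\phi(\theta)-V_r\le(1-\alpha_r)\big(\phi(\theta)-V_{r-1}\big)+2\alpha_r^2\mu L^2 .
\]
Multiplying by $r(r+1)$ and summing yields $\phi(\theta)-V_M\le8\mu L^2/M$.

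Finally, let $G'=G^\star(\theta')$ and $p'=\theta'-\mu G'\in\Theta$. The optimality of $p_M$ gives $\ip{\bar u_M-G}{p'-p_M}\ge0$. Therefore
\begin{align*}
\phi(\theta')=f(p')+\frac\mu2\|G'\|^2
&\ge\psi_M(p_M)+\ip{G}{p'-p_M}+\frac\mu2\|G'\|^2\\
&=V_M+\ip{G}{\theta'-\theta}+\frac\mu2\|G-G'\|^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stage}}

\paragraph{Parameters and costs.} The weights $\rho_\ell$ are non-increasing, $\rho_0=1$, and $R:=\sum_{\ell=0}^K\rho_\ell\le\pi^2/6+1<3$. In particular $WR\le N/4$. For $\ell<K$, exactly $N/2^{\ell+1}$ indices $t\in\{0,\dots,N\}$ have $\nu(t)=\ell$. Only $0$ and $N$ have $\nu(t)=K$. Since $1/\rho_\ell=\min\{(\ell+1)^2,K\}$,
\[
\sum_{t<N}k_t\le\frac52NK^2+5NK\le8NK^2,\qquad
\sum_{t<N}k_tM_t\le10N^2\sum_{\ell\ge0}(\ell+1)^22^{-\ell/2}\le CN^2 .
\]
Put $\delta_t=8\mu L^2/M_t$. The same count gives
\begin{equation}\label{eq:delta}
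\sum_{t=0}^N\delta_t\le8\mu L^2\Big(\frac12\sum_{\ell\ge0}2^{-\ell/2}+\frac2{\sqrt N}\Big)\le32\mu L^2 .
\end{equation}
Write $U_t=U(G^t)$, and define the two quadratic variations
\[
Q=\sum_{t=1}^N\sum_{\ell\le\nu(t)}\rho_\ell\|G^t-G^{t-2^\ell}\|_w^2,\qquad
Z=\sum_{t=1}^N\sum_{\ell\le\nu(t)}\rho_\ell\|z_t-z_{t-2^\ell}\|^2 .
\]
For any real sequence $(\beta_t)$, telescoping at each scale gives
\begin{equation}\label{eq:tel}
\sum_{t=1}^N\sum_{\ell\le\nu(t)}\rho_\ell(\beta_t-\beta_{t-2^\ell})=R(\beta_N-\beta_0).
\end{equation}

\paragraph{Step 1: the sequence $(\theta_t)$.} Lemma~\ref{lem:inner} with $\theta=\theta'=\theta_s$ gives $\frac\mu2\|G^s_{ij}-G^\star_{ij}(\theta_s)\|^2\le\delta_s$. Hence
\[
\frac\mu2\|G^t_{ij}-G^\star_{ij}(\theta_s)\|^2\ge\frac\mu4\|G^t_{ij}-G^s_{ij}\|^2-\delta_s .
\]
Now apply the lemma with $\theta=\theta_t$ and $\theta'\in\{\ts,\theta_s\}$, and average over the pairs:
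\begin{align*}
\Phi(\theta_t)-\Phi(\ts)&\le\ip{U_t}{\theta_t-\ts}+\delta_t,\\
\Phi(\theta_t)-\Phi(\theta_s)&\le\ip{U_t}{\theta_t-\theta_s}-\frac\mu4\|G^t-G^s\|_w^2+\delta_s+\delta_t .
\end{align*}
For each $\ell\le\nu(t)$, take $s=t-2^\ell$ and add $W\rho_\ell$ times the second inequality to the first. By the definition of $\theta_t$,
\[
\theta_t-\ts+W\sum_{\ell\le\nu(t)}\rho_\ell(\theta_t-\theta_{t-2^\ell})=z_t-\ts .
\]
Sum over $t$. Each $\delta_t$ receives a total coefficient of at most $1+2WR\le N$. By \eqref{eq:delta}, \eqref{eq:tel} and $W\mu/4=3\eta$,
\begin{equation}\label{eq:s1}
\sum_{t=1}^N\big(\Phi(\theta_t)-\Phi(\ts)\big)\le WR\big(\Phi(\theta_0)-\Phi(\theta_N)\big)+\sum_{t=1}^N\ip{U_t}{z_t-\ts}-3\eta Q+32N\mu L^2 .
\end{equation}

\paragraph{Step 2: the sequence $(z_t)$.} The algorithm does not use $g_N$, so we may set $g_N=U_N$. Let $\tilde g_t=2g_{t-1}-g_{t-2}$. The optimality condition of the projection gives
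\begin{align*}
\eta\ip{\tilde g_t}{z_t-\ts}&\le\sum_{\ell\le\nu(t)}\rho_\ell\ip{z_t-z_{t-2^\ell}}{\ts-z_t}\\
&=\sum_{\ell\le\nu(t)}\frac{\rho_\ell}2\Big(\|z_{t-2^\ell}-\ts\|^2-\|z_t-\ts\|^2-\|z_t-z_{t-2^\ell}\|^2\Big).
\end{align*}
By \eqref{eq:tel}, together with $1\le R\le3$ and $\|z_0-\ts\|\le2D$,
\[
\sum_{t=1}^N\ip{\tilde g_t}{z_t-\ts}\le\frac{6D^2}\eta-\frac{\|z_N-\ts\|^2+Z}{2\eta}.
\]
Put $a_t=g_t-g_{t-1}$, so that $a_0=0$ and $g_t-\tilde g_t=a_t-a_{t-1}$. Summation by parts and Young's inequality give
\[
\sum_{t=1}^N\ip{g_t-\tilde g_t}{z_t-\ts}=\ip{a_N}{z_N-\ts}+\sum_{t=1}^{N-1}\ip{a_t}{z_t-z_{t+1}}
\le\eta\sum_{t=1}^N\|a_t\|^2+\frac{\|z_N-\ts\|^2+Z}{4\eta}.
\]
Adding the last two bounds, we obtain
\begin{equation}\label{eq:s2}
\sum_{t=1}^N\ip{g_t}{z_t-\ts}\le\frac{6D^2}\eta-\frac Z{4\eta}+\eta\sum_{t=1}^N\|a_t\|^2 .
\end{equation}

\paragraph{Step 3: the estimation errors.} For $0\le s<N$, let $\xi_s$ be the error of the estimate made at step $s$, and put $\sigma_s^2=\E\|\xi_s\|^2$. The points $\theta_s$ and $z_s$ are determined before this estimate, and $\xi_s$ is centered conditionally on the past. In particular, the $\xi_s$ are orthogonal in $L^2$. We have $\sigma_0^2\le4L^2/k_0^2$, and $\sigma_s^2\le4\,\E\|G^s-G^{s^-}\|_w^2/k_s^2$ for $s\ge1$. By the choice of $k_s$,
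\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{s=0}^{N-1}\frac{4^{\nu(s)}}{\rho_{\nu(s)}}\,\sigma_s^2\le\frac4{25}\big(L^2+\E Q\big).
\end{equation}

The parent map $t\mapsto t^-$ makes $\{0,\dots,N-1\}$ a tree rooted at $0$. The subtree of $s$ is the interval $I_s=\{s,\dots,s+2^{\nu(s)}-1\}$. The errors $e_t=g_t-U_t$ satisfy $e_0=\xi_0$, $e_N=0$, and $e_t=e_{t^-}+\xi_t$ for $0<t<N$. Hence
\[
e_t=\sum_{s:\,t\in I_s}\xi_s\qquad(0\le t\le N).
\]
Since $I_s$ is an interval, $\xi_s$ occurs in at most two of the differences $e_t-e_{t-1}$. Also, $\|U_t-U_{t-1}\|\le\|G^t-G^{t-1}\|_w$. By orthogonality,
\begin{equation}\label{eq:a}
\E\sum_{t=1}^N\|a_t\|^2\le2\,\E Q+4\sum_s\sigma_s^2\le2\,\E Q+4\Sigma .
\end{equation}

We next bound the correlation between the errors and the iterates. We have $\E\ip{\xi_s}{\ts-z_s}=0$. For $t\in I_s$, the vector $z_s-z_t$ is the sum of $z_{r^-}-z_r$ over those $r\in I_s\setminus\{s\}$ for which $t\in I_r$. Therefore
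\begin{align*}
\E\sum_{t=1}^N\ip{e_t}{\ts-z_t}
&=\E\sum_{s=0}^{N-1}\sum_{t\in I_s}\ip{\xi_s}{z_s-z_t}
=\E\sum_{r=1}^{N-1}2^{\nu(r)}\ip{e_{r^-}}{z_{r^-}-z_r}\\
&\le\frac{\E Z}{4\eta}+\eta\sum_{r=1}^{N-1}\frac{4^{\nu(r)}}{\rho_{\nu(r)}}\E\|e_{r^-}\|^2
=\frac{\E Z}{4\eta}+\eta\sum_{s=0}^{N-1}\sigma_s^2\sum_{r\in I_s\setminus\{s\}}\frac{4^{\nu(r)}}{\rho_{\nu(r)}} .
\end{align*}
Every $r\in I_s\setminus\{s\}$ has $\nu(r)<\nu(s)$, and $2^{\nu(s)-\ell-1}$ of them have $\nu(r)=\ell$. Since $\rho$ is non-increasing, the inner sum is at most $4^{\nu(s)}/(2\rho_{\nu(s)})$. Thus
\begin{equation}\label{eq:corr}
\E\sum_{t=1}^N\ip{e_t}{\ts-z_t}\le\frac{\E Z}{4\eta}+\frac{\eta\Sigma}2 .
\end{equation}

\paragraph{Step 4: conclusion.} Since $U_t=g_t-e_t$, inequalities \eqref{eq:s2}--\eqref{eq:corr} give
\[
\E\sum_{t=1}^N\ip{U_t}{z_t-\ts}\le\frac{6D^2}\eta+2\eta\,\E Q+\frac92\eta\Sigma\le\frac{6D^2}\eta+\eta L^2+3\eta\,\E Q .
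\]
When this is inserted in \eqref{eq:s1}, the terms in $Q$ cancel. By \eqref{eq:env}, $\Phi(\theta_0)-\Phi(\theta_N)\le F(\theta_0)-F(\ts)+\mu L^2/2$. Divide by $N$, and use \eqref{eq:env} once more along with the convexity of $F$:
\[
\E F(\bar\theta)-F(\ts)\le\frac14\big(F(\theta_0)-F(\ts)\big)+\frac1N\Big(\frac{6D^2}\eta+\eta L^2\Big)+\Big(32+\frac12+\frac18\Big)\mu L^2 .
\]
By \eqref{eq:par}, the last two terms add up to $(144+\frac1{24}+195.75)LD/N\le340LD/N$.\qed

\section{Proof of Theorem~\ref{thm:main}}

For each implementation, we find a time $T_K$ after which the expected error of every node is at most $CLD/N$, where $N=2^K$. The error of any point of $\Theta$ lies in $[0,2LD]$.

\subsection{Plain gossip and long messages}

\paragraph{Averaging.} Averaging along an edge is an orthogonal projection of $\R^n$. Its expectation over the edge is $\mathbf I-\mathbf L/(2m)$, where $\mathbf L$ is the Laplacian. As in \citet{boyd}, $H$ ticks therefore multiply the expected sum of squared deviations from the mean by at most $\exp(-H/(2\chi))$. In (a), this factor is at most $(3nN)^{-4}$.

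\paragraph{Flooding.} Call a window of $H$ ticks \emph{good} if it contains a causal walk from every node to every other. In a good window, all nodes receive the winning item, or all the vectors $v_i$.

For (a), imagine averaging the indicator vector of a node $a$ during the window. If no causal walk goes from $a$ to $b$, the value at $b$ stays zero, and the sum of squared deviations is at least $n^{-2}$. By Markov's inequality and a union bound over $(a,b)$, the window is bad with probability at most $n^4(3nN)^{-4}\le1/(10N^4)$.

For (c), cut the window into blocks of $\tau$ ticks. It is bad with probability at most $n^22^{-H/\tau}\le1/(10N^4)$.

Stage $K$ has at most $1+N+8NK^2\le10N^3$ flooding windows. In both cases, they are all good with probability at least $1-1/N$.

\paragraph{An ideal stage.} Consider a run of stage $K$ with the same initial states, edges and priorities as the real run, in which every flooding is declared to reach all nodes. The two runs coincide when all flooding windows are good. Each estimate uses fresh priorities and fresh edges.

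In the ideal run of (c), Lemma~\ref{lem:est} shows that the estimates are conditional $k_t$-estimates. In the ideal run of (a), averaging preserves the mean $V$ of the values $nv_i$. The value of a uniformly elected node thus has mean $V$ given the landmarks and the edges. By Lemma~\ref{lem:est}, this value is unbiased, with variance at most
\[
\Big(\frac3{k_t^2}+\frac{9n}{(3nN)^4}\Big)\|h\|_w^2\le\frac{4\|h\|_w^2}{k_t^2},
\]
because $k_t\le5N^2$ and $n\ge2$. So Proposition~\ref{prop:stage} applies to both ideal runs.

\paragraph{Recursion.} Let $E_K$ be the largest expected error of a node after the real stage $K$. All real outputs lie in $\Theta$, even after a failed flooding. The ideal stage starts from the output of an independent uniform node, so
\[
E_K\le\frac{E_{K-1}}4+\frac{340LD}{2^K}+\frac{2LD}{2^K}.
\]
Since $E_0\le2LD$, induction gives
\begin{equation}\label{eq:EK}
E_K\le684\,LD/2^K .
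\end{equation}
Stage $K$ lasts at most $H(1+2N+8NK^2)+CN^2$ ticks. Summing over the stages, we may take
\begin{equation}\label{eq:Ta}
T_K\le C\big(N^2+\Lambda N\log^3(nN)\big),\qquad\Lambda=\chi\text{ in (a)},\quad\Lambda=\tau\text{ in (c)}.
\end{equation}

\subsection{Spanning tree}\label{app:tree}

\paragraph{Schedule in rounds.} Let $b=\lceil2m\log(4\dm)\rceil$. In a \emph{round}, a node computes for $b$ ticks and then exchanges one message with each of its neighbors in the tree. The tree has depth at most $\Delta$.

A \emph{wave} lasts $2\Delta$ rounds. For $1\le j\le\Delta$, in its $j$-th round, each node of depth $\Delta+1-j$ sends its parent the combination of its own item with those received from its children. The combination is either the item of smallest priority or the sum. In round $\Delta+j$, the nodes of depth $j$ receive the root's result. Waves started in different rounds never use the same directed edge in the same round. Since items are combined as they arrive, a node needs $O(1)$ buffers.

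At step $t$, start $k_t$ election waves, $P_t=\lceil4M_t/b\rceil$ rounds apart. Every node then has time to process a landmark before the next one arrives. When all landmarks have been processed, one more wave sums the $v_i$. The step takes at most $k_tP_t+4\Delta$ rounds. By Proposition~\ref{prop:stage}, the number $r_K$ of rounds in the first $K$ stages satisfies
\[
N\le r_K\le C\big(N\Delta+NK^2+N^2/b\big).
\]
All nodes obtain exactly the sum $V$ of Lemma~\ref{lem:est}, so the stage outputs satisfy \eqref{eq:EK}.

\paragraph{From rounds to ticks.} We use local synchronization as in \citet{awerbuch}. Let $X_i(r)$ be the tick at which node $i$ ends round $r$, with $X_i(0)=0$. Tree neighbors $i$ and $j$ make their round-$r$ exchange at the first draw of their edge after the stopping time $\max\{X_i(r-1),X_j(r-1)\}+b$. A node ends the round when all its exchanges are made.

The waiting time $Y$ for the edge is geometric with mean $m$, and is independent of the past at that stopping time. Moreover,
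\[
\E\exp\Big(\frac Y{2m}\Big)=\frac{1/m}{\exp(-1/(2m))-1+1/m}\le2 .
\]
Put $\Psi_r=\max_i\E\exp(X_i(r)/(2m))$. Bounding maxima by sums gives
\[
\Psi_r\le4\dm\exp\big(b/(2m)\big)\Psi_{r-1}\le\exp(b/m)\,\Psi_{r-1}.
\]
By Markov's inequality, $\PP(X_i(r)>3br)\le\exp(-br/(2m))\le4^{-r}$. Set
\begin{equation}\label{eq:Tb}
T_K=3br_K\le C\big(N^2+bN(\Delta+K^2)\big).
\end{equation}
At any tick $T\ge T_K$, node $i$ has completed stage $K$ with probability at least $1-1/N$. The index of its last completed stage depends only on the drawn edges, whereas the stage outputs depend only on the priorities. Conditioning on the edges and using \eqref{eq:EK}, its expected error is at most $686LD/N$.

\subsection{Conclusion}

We have $\lambda_{n-1}\ge4/(n\Delta)$ \citep{mohar}, so $\chi\le n^4$. Waiting for the successive edges of a shortest path takes at most $m\Delta$ ticks on average, so $\tau\le2m\Delta\le n^4$. Also $b\le Cn^4$. For any $\Lambda\le Cn^4$ and $j\in\{2,3\}$,
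\[
\Lambda\log^j(nN)\le C(\Lambda\log^jn+N).
\]
Indeed, if $N\le n^5$ then $\log(nN)\le6\log n$. Otherwise the left-hand side is at most $CN^{4/5}\log^3N$.

Thus \eqref{eq:Ta} and \eqref{eq:Tb} give $T_K\le C_1(N^2+\Gamma N)$ in all three cases, for a universal constant $C_1$. Given $T$, let $K\ge1$ be the largest integer with $C_1(4^K+\Gamma2^K)\le T$, or $K=0$ if there is none. The expected error at tick $T$ is at most $CLD/N$. By maximality, $T<C_1(4N^2+2\Gamma N)$, whence $1/N\le\sqrt{8C_1/T}+4C_1\Gamma/T$. The claims on memory and messages follow from the descriptions of the implementations.\qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:low}}

\paragraph{Part (i).} This is the classical example of \citet{nemirovski}. Let $f_{ij}(\theta)=L\max_{s\le T+1}\theta^{(s)}$ for all $i,j$, where $\theta^{(s)}$ is the $s$-th coordinate. The oracle returns $L$ times the basis vector of the smallest maximizing index. A query supported on the first $s\le T$ coordinates has an answer supported on the first $s+1$. So the largest coordinate known in the network grows by at most one per tick. After $T$ ticks, every output has $\theta^{(T+1)}=0$, and hence a non-negative value. The minimum of $F$ is $-LD/\sqrt{T+1}$.

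\paragraph{An alternating chain.} We adapt the constructions of \citet{arjevani} and \citet{scaman}. Let $A$ and $B$ be disjoint sets of nodes and let $q\le d$. With the convention $\theta^{(0)}=D/\sqrt q$, put
\[
\varphi_A(\theta)=\frac L{\sqrt q}\sum_{s\in[q]\text{ odd}}|\theta^{(s)}-\theta^{(s-1)}|,\qquad
\varphi_B(\theta)=\frac L{\sqrt q}\sum_{s\in[q]\text{ even}}|\theta^{(s)}-\theta^{(s-1)}| .
\]
A coordinate occurs at most once in each sum, so both functions are $L$-Lipschitz. The oracle uses $\operatorname{sign}(0)=0$. Let $f_{ij}=\varphi_A$ on $A\times A$, $f_{ij}=\varphi_B$ on $B\times B$, and $f_{ij}=0$ elsewhere. Then $F=w(A)^2\varphi_A+w(B)^2\varphi_B$. It vanishes at the point whose first $q$ coordinates equal $D/\sqrt q$ and whose others are zero. By the triangle inequality,
\begin{equation}\label{eq:gap}
\theta^{(q)}=0\quad\Longrightarrow\quad F(\theta)-F(\ts)\ge\min\{w(A),w(B)\}^2\,\frac{LD}q .
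\end{equation}

A query supported on the first $s-1$ coordinates reveals no coordinate beyond the $s$-th. It can reveal the $s$-th only at a node of $A$ if $s$ is odd, and only at a node of $B$ if $s$ is even. We claim that if the largest coordinate known to a node is $s$, then some causal walk ending at this node has made $s$ alternating visits $A,B,A,\dots$ This follows by induction on the ticks. A merge extends such a walk by the drawn edge, and a query that reveals the next coordinate makes its endpoint the next visit. Consequently, \eqref{eq:gap} applies to all outputs unless a causal walk makes $q$ alternating visits within $T$ ticks. This event depends only on the drawn edges.

\paragraph{Part (ii).} Let $u=\dm T/m$, so that $r+\log_2(2n)\le u\le T$. Take $q=1+\lceil6u/r\rceil\le8u/r\le d$. A walk with $q$ alternating visits has at least $s=(q-1)r\ge6u$ edges. By a union bound over walks and ticks, a causal walk with $s$ edges appears within $T$ ticks with probability at most
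\[
n\,\dm^s\binom Ts m^{-s}\le n\Big(\frac{\mathrm e\,u}s\Big)^s\le n2^{-s}\le\frac12 .
\]
By \eqref{eq:gap}, the expected error is at least $LD/(32q)\ge LDr/(256u)$.

\paragraph{Part (iii).} By the minimality of $\tau$, there are nodes $a\ne b$ such that the time $Y$ needed for a causal walk from $a$ to $b$ to appear satisfies $\PP(Y\ge\tau)>1/2$. Take $A=\{a\}$, $B=\{b\}$ and $w_a=w_b=1/2$. Let $j=\lfloor2T/\tau\rfloor+1\le3T/\tau$ and $q=2j\le d$.

Let $Y_1=Y$, and let $Y_{s+1}$ be the further time needed for a causal walk from $a$ to $b$ that uses only ticks after $Y_1+\dots+Y_s$. By the strong Markov property, the $Y_s$ are independent copies of $Y$. A walk with $q$ alternating visits contains $j$ successive passages from $a$ to $b$. It can therefore appear within $T$ ticks only if $Y_1+\dots+Y_j\le T$. With probability at least $1/2$, at least half of $Y_1,\dots,Y_j$ are at least $\tau$, and then their sum is at least $j\tau/2>T$. By \eqref{eq:gap}, the expected error is at least $LD/(16j)\ge LD\tau/(48T)$.\qed

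\subsection{Proof of Corollary~\ref{cor}}

Part (3) follows from Theorem~\ref{thm:main} for (c) and from parts (i) and (iii) of Theorem~\ref{thm:low}.

If the degrees are bounded, then $m$ is of order $n$ and $\log n=O(\Delta)$. So (b) has $\Gamma=O(n(\Delta+\log^2n))$. This is always $O(n\Delta\log n)$, and it is $O(n\Delta)$ when $\Delta\ge\log^2n$. For part (2), apply parts (i) and (ii) of Theorem~\ref{thm:low} with weight $1/2$ on each of two nodes at distance $\Delta$.

On a torus of side $s$ and fixed dimension, $\Delta$ is of order $s$ and $\log^2n=O(\Delta)$. Let $A$ be the set of nodes whose first coordinate lies in $\{0,\dots,\lceil s/4\rceil-1\}$, and let $B$ be its translate by $\lfloor s/2\rfloor$ in that coordinate. Both sets have uniform weight at least $1/4$, and their distance is of order $s$. Parts (i) and (ii) of Theorem~\ref{thm:low} then give part (1).\qed

\end{document}
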